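# Work-Efficient Parallel Backpropagation for Slowly Changing Dense Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Backpropagation differentiates a fully connected network of depth $K$ and width $d$ with $O(Kd^2)$ operations per example, but it needs $K$ sequential stages. Delayed gradients break this locking at the price of staleness. Parallel scans break it at the price of $K$ matrix multiplications per example. We show that both prices can be avoided when the network changes slowly between visits to an example.

We assume smooth coordinatewise activations, a smooth loss, and bounded weights, activations and Jacobian products. After a start-up phase, our randomized algorithm computes the forward pass and the current gradient to inverse-polynomial accuracy. It takes polylogarithmic parallel time and $\tilde O(Kd^{2+\xi})$ amortized operations per example, for any fixed $\xi>0$. The reason is that the layer Jacobians move slowly in Frobenius norm, and the exponent of matrix multiplication is below $5/2$.

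As a consequence, for $\varepsilon$ below an explicit threshold, full-batch gradient descent finds an $\varepsilon$-critical point of an $L$-smooth loss with initial gap $\Delta$ in parallel time $\tilde O(L\Delta/\varepsilon^2)$. This is a factor $K$ less than with backpropagation, at almost the same operation count. We also prove weaker bounds that use only classical matrix multiplication. The algorithm works in exact real arithmetic and stores $\tilde O(Kd^2)$ numbers per example.

## 1. Introduction

Deep networks are trained by gradient methods, and the gradients come from backpropagation (Rumelhart et al., 1986). Its operation count is proportional to the number of weights, which is the best possible. Its schedule is sequential. Each layer waits for the layer below in the forward pass and for the layer above in the backward pass. However many processors are available, the time of an iteration grows linearly with the depth.

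Huo et al. (2018) asked whether the backward locking can be broken without loss of accuracy. Their algorithm, DDG, lets each of $K$ modules use a gradient that is up to $K-1$ iterations old, and it converges to critical points. However, its error bound grows with $K$, and its forward pass remains locked. Some dependence on $K$ is inherent in delays. Without gradient noise, a delay of $K$ slows gradient descent by a factor of order $K$ (Arjevani et al., 2020; Stich & Karimireddy, 2020). Colin et al. (2019) proved a more general obstruction. For smooth objectives built from black-box modules, every method that forms linear combinations of module outputs and vector-Jacobian products needs time $\Omega(KL\Delta/\varepsilon^2)$. In that model, plain backpropagation is optimal.

Another line of work obtains current gradients by multiplying the layer Jacobians in a binary tree (Naumov, 2017; Wang et al., 2020). Combined with Newton's method, this parallel scan also handles the forward pass (Danieli et al., 2023; Lim et al., 2024; Gonzalez et al., 2025). The scan has logarithmic depth, but it replaces matrix-vector products by matrix-matrix products. The operation count grows by a factor $d$, or $d^{\omega-2}$ with fast matrix multiplication. Proposed remedies include diagonal Jacobians (Gonzalez et al., 2024), Broyden methods (Tanoh & Linderman, 2026) and architectures with narrow interfaces (Lee & Jyothi, 2026). To our knowledge, none of them guarantees both polylogarithmic time and nearly linear work for wide dense layers.

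In this paper, we obtain both guarantees by treating training as a dynamic problem. The tree of products is kept from one iteration to the next, and it is repaired only in the directions that have moved. Our contributions are as follows.

- In Section 3, we give an algorithm that unlocks both passes by using maintained Jacobian products (MJP). Old Jacobians serve only as a preconditioner, so the returned gradient is not stale.
- In Section 4.1, we bound its cost along any sequence of weights at which a smooth dense network has bounded weights, activations and Jacobian products. For slowly changing sequences, each iteration after the first takes polylogarithmic time, and the amortized work is $\tilde O(Kd^{2+\xi})$. Reading the weights already costs $Kd^2$.
- In Section 4.2, we prove under the same assumptions that full-batch gradient descent can be run a factor $K$ faster, up to logarithms, once $\varepsilon$ is below an explicit threshold. With classical arithmetic, a bounded initial gap and the worst-case stepsize for the class, a speedup of order $\sqrt K$ remains at only logarithmic overhead.

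Lazy low-rank updating comes from interior point methods (Karmarkar, 1984; Vaidya, 1989). Cohen et al. (2019) combined it with rectangular matrix multiplication, and Jiang et al. (2020) applied it to matrices that drift in Frobenius norm. The binary schedule that we use also comes from that literature (Lee & Vempala, 2021). Related uses of lazy updates include subquadratic training of overparametrized networks (Song et al., 2021) and lazy Hessians (Doikov et al., 2023). What we add is that the sequential dependence between layers can be removed in this way.

## 2. Backgrounds

Consider a network with $K$ layers and weights $w=(W_1,\dots,W_K)$, where $W_k\in\mathbb R^{d\times d}$ and $d\ge2$. On input $h_0=x$, the forward pass is

$$z_k=W_kh_{k-1},\qquad h_k=F_k(h_{k-1}):=\phi_k(z_k). \tag{1}$$

The activation $\phi_k$ acts coordinatewise, and different coordinates may use different scalar functions. Constant coordinates represent biases, and identity coordinates represent skip connections. By adding identity layers, we assume that $K$ is a power of two.

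The loss of an example is $f_x(w)=\psi(h_K)$, where $\psi$ may depend on the label. The Jacobian of layer $k$ is $J_k=\operatorname{diag}(\phi_k'(z_k))W_k$. The backward pass is

$$\lambda_K=\nabla\psi(h_K),\qquad \lambda_{k-1}=J_k^\top\lambda_k,\qquad \nabla_{W_k}f_x=(\phi_k'(z_k)\odot\lambda_k)\,h_{k-1}^\top. \tag{2}$$

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. For weights and gradients, $\|w\|^2=\sum_k\|W_k\|_F^2$.

We use the shared-memory model with exact real arithmetic. The **work** of an algorithm is its number of operations. Its **span** is the length of its longest chain of dependent operations. On $P$ processors, the running time is $O(\text{work}/P+\text{span})$. Arithmetic, square roots, comparisons, uniform random numbers, and evaluations of an activation or its derivative have unit cost. We assume that $\nabla\psi$ takes $O(d^2)$ work and $O(\log d)$ span. The notation $\tilde O$ hides polylogarithmic factors in all parameters, including inverse accuracies and inverse failure probabilities.

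Fix any $\xi>0$. We use two known results.

- Two $b\times b$ matrices can be multiplied with $O(b^{19/8})$ work, since the exponent $\omega$ is less than $2.373$ (Vassilevska Williams, 2012).
- A matrix product with dimensions $b$, $b$ and $\lceil b^{1/4}\rceil$, in any order, takes $O(b^{2+\xi})$ work, since the dual exponent $\alpha$ exceeds $0.29$ (Coppersmith, 1997).

Both are recursive bilinear algorithms. They therefore have span $O(\log b)$ and apply to block matrices. We speak of *fast arithmetic* when they are used, and of *classical arithmetic* otherwise.

## 3. Work-Efficient Parallel Backpropagation

The algorithm answers up to $T$ calls. Call $t$ supplies weights $w^t$ and an example $x^t$, and asks for the gradient to accuracy $\eta\le1$. In the main application the example is fixed, and each training example has its own copy of the algorithm.

A power of two $m\le K$ sets the intended speedup. The constants $G,R\ge1$ are the bounds in Assumption 2 below. We set

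$$\theta=\frac1{16Gm},\quad \zeta=\frac{\eta}{100G^4K^2RT},\quad e_1=\frac{\zeta}{2GK},\quad e_2=\frac{e_1}{4G^2K},\quad N=\Big\lceil\log_2\frac{2G^2R}{e_2}\Big\rceil. \tag{3}$$

### 3.1. Backpropagation Using Maintained Jacobian Products

For each layer, we keep a matrix $B_k$ within operator distance $\theta$ of the most recently computed Jacobian. For each dyadic interval of at most $m$ layers, we keep the ordered product of its matrices $B_k$. We call this collection the *tree*.

Given the tree, a recurrence $u_k=B_ku_{k-1}+c_k$ on a dyadic interval of $s\le m$ layers is solved by the usual scan (Blelloch, 1990). Only matrix-vector products are needed, so the work is $O(sd^2)$ and the span is $\tilde O(1)$. The same holds for the transposed recurrence in reverse order.

**Solving a pass.** To solve a general recurrence $u_k=\Phi_k(u_{k-1})$, the procedure $\mathrm{Solve}(\Phi,s)$ divides the layers into dyadic windows of length $s$ and treats the windows in order. In each window it fixes the incoming value, sets all other values to zero, and performs $N$ sweeps

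$$u_k^{i+1}=B_ku_{k-1}^{i+1}+\Phi_k(u_{k-1}^{i})-B_ku_{k-1}^{i}. \tag{4}$$

A sweep consists of one parallel evaluation of the layers and one scan.

In the forward pass, intermediate sweeps must not reach points where $B_k$ is a poor approximation. Let $\hat z_k^{t-1}$ be the preactivation computed in the previous call. Let $\pi_k$ be the projection onto the $\ell_\infty$ ball of radius $\rho_s=1/(16G^2s)$ around it. We use the *clipped layers*

$$F_k^{(s)}(h)=\tilde\phi_k(W_k^th),\qquad \tilde\phi_k(z)=\phi_k(\pi_kz)+\phi_k'(\pi_kz)\odot(z-\pi_kz). \tag{5}$$

The result is then checked against the true layers.

**Refreshing the tree.** Let $M_k^t$ be the Jacobian computed in call $t$. Initially $B_k=M_k^0:=\operatorname{diag}(\phi_k'(0))W_k^1$. Building this first tree is the *preprocessing*. It takes fewer than $K$ square matrix products and $\tilde O(1)$ span. It does not depend on the data, so all examples share it.

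Let $2^{\nu(t)}$ be the largest power of two dividing $t$. Put $t'=t-2^{\nu(t)}$ and $q=1+\lfloor\log_2T\rfloor$. The randomized routine $\mathrm{Compress}(E,\tau)$ of Appendix A returns a factored matrix within operator distance $2\tau$ of $E$. Its rank is at most $\min\{d,\,1+\tilde O(\|E\|_F^2/\tau^2)\}$.

> **Algorithm 1: Refresh in call $t$**
>
> 1. For all $k$ in parallel, set $C_k^t=\mathrm{Compress}\big(M_k^t-M_k^{t'},\ \theta/(2q)\big)$.
> 2. Add $C_k^t$ to $B_k$ for all $k$, and update the tree.
> 3. For $j=0,\dots,\nu(t)-1$, subtract $C_k^{t-2^j}$ from $B_k$ for all $k$, and update the tree.

> **Algorithm 2: MJP in call $t$**
>
> 1. If $t>1$, try $s=m,m/2,\dots,2$ in turn. Compute $\hat h=\mathrm{Solve}(F^{(s)},s)$ from $\hat h_0=x^t$. Accept the first result with $\max_k\|\hat h_k-F_k(\hat h_{k-1})\|\le e_1$.
> 2. If no result has been accepted, compute $\hat h$ sequentially by (1).
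> 3. For all $k$ in parallel, set $\hat z_k^t=W_k^t\hat h_{k-1}$ and $M_k^t=\operatorname{diag}(\phi_k'(\hat z_k^t))W_k^t$.
> 4. Run Algorithm 1.
> 5. Starting from $\hat\lambda_K=\nabla\psi(\hat h_K)$, apply Solve to $\hat\lambda_{k-1}=(M_k^t)^\top\hat\lambda_k$, using windows of length $m$ and the transposed tree.
> 6. Return $\hat h$ and the gradient $\hat g$ with blocks $(\phi_k'(\hat z_k^t)\odot\hat\lambda_k)\hat h_{k-1}^\top$.

### 3.2. Speedup of Maintained Jacobian Products

Suppose that each Jacobian moves by $\theta$ in Frobenius norm per call. A frozen copy may then become inaccurate after two calls, so rebuilding the whole tree whenever necessary saves nothing. However, after $u$ calls the accumulated change has at most $u^2$ singular values above $\theta$. A correction of rank $r$ is therefore needed only once every $\sqrt r$ calls. In particular, a full rebuild is needed only once every $\sqrt d$ calls. Its amortized cost per layer is $d^{\omega-1/2}$, which is less than $d^2$ because $\omega<5/2$.

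**Table 1.** Cost per example and iteration, without logarithmic factors. DDG has one layer per module. The MJP row is amortized and holds under the conditions of Corollary 1.

| Method | Forward span | Backward span | Work | Gradient |
|---|---|---|---|---|
| Backpropagation | $K$ | $K$ | $Kd^2$ | current |
| DDG | $K$ | $1$ | $Kd^2$ | delayed |
| Newton's method with scan | number of Newton steps | $1$ | $Kd^{\omega+\xi}$ per scan | current |
| MJP | $1$ | $1$ | $Kd^{2+\xi}$ | current |

**Relation to model and pipeline parallelism:** Dividing a layer or a batch among processors shortens each stage, but it leaves a chain of $K$ stages between two synchronous updates. MJP shortens that chain. This does not contradict the lower bound of Colin et al. (2019), because MJP uses the coordinatewise structure of the layers and multiplies matrices.

### 3.3. Gradient Methods Using Maintained Jacobian Products

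Algorithm 2 can supply gradients to any optimizer, including momentum methods and Adam. For $f=\frac1n\sum_{i=1}^nf_{x_i}$, we run $n$ copies in parallel and average their outputs.

> **Algorithm 3: GD-MJP**
>
> For $t=1,2,\dots$:
> 1. Obtain the averaged gradient $\hat g^t$ at $w^t$, with $\eta=\varepsilon/4$.
> 2. If $\|\hat g^t\|\le3\varepsilon/4$, return $w^t$.
> 3. Set $w^{t+1}=w^t-\hat g^t/L$.

## 4. Complexity and Convergence Analysis

We make two assumptions. All proofs are in the appendices.

**Assumption 1 (Smooth activations and loss).** The derivative of every scalar activation is 1-Lipschitz and has absolute value at most 1. The gradient $\nabla\psi$ is 1-Lipschitz and has norm at most 1.

**Assumption 2 (No explosion).** There are known constants $G,R\ge1$ such that, at the weights and examples under consideration,

$$\|W_k\|\le G,\qquad \|h_k\|\le R,\qquad \|J_kJ_{k-1}\cdots J_j\|\le G$$

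for all $j\le k$, and $\|h_0\|\le R$.

We do not assume that the weights are random or that they stay near their initial values. The work bounds use the function

$$\mathcal W(T,U)=\begin{cases}Kd^{2+\xi}\,\big(T+d^{-1/8}\,U\big)&\text{in fast arithmetic},\\[2pt] Kd^{2}\,\big(T+\min\{U^2,\ \sqrt d\,U\}\big)&\text{in classical arithmetic}.\end{cases} \tag{6}$$

The first result concerns arbitrary matrices and needs neither assumption.

**Lemma 1.** *Let the matrices $M_k^t$, $1\le t\le T$, be revealed online, possibly depending on the random choices of earlier calls. Put*

$$U=\theta^{-1}\sum_{t=1}^T\max_k\|M_k^t-M_k^{t-1}\|_F.$$

*With probability at least $1-p$, Algorithm 1 ensures $\|B_k-M_k^t\|\le\theta$ for every $k$ after every call $t$. Each call has span $\tilde O(1)$. After preprocessing, the total work is $\tilde O(\mathcal W(T,U))$, and $\tilde O(Kd^2)$ numbers are stored between calls.*

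Thus, in fast arithmetic, a Jacobian may move by $d^{1/8}$ times the tolerance in every call without affecting the order of the work.

### 4.1. Arbitrary Weight Sequences

Let $z_k^t$ be the exact preactivations in call $t$. Put $z_k^0=0$ and $W_k^0=W_k^1$. We measure the change between calls in two ways:

$$\delta_t=\max_k\big(\|W_k^t-W_k^{t-1}\|_F+\|z_k^t-z_k^{t-1}\|\big),$$

$$\delta_t^\infty=\max_k\big(\|W_k^t-W_k^{t-1}\|+\|z_k^t-z_k^{t-1}\|_\infty\big).$$

Note that $\delta_t^\infty\le\delta_t$ and $\delta_1\le GR$. The algorithm does not need to know these quantities.

**Theorem 1.** *Let Assumptions 1 and 2 hold at the calls $(w^t,x^t)$, $1\le t\le T$, which may be chosen adaptively. With probability at least $1-p$, Algorithm 2 has the following properties.*

1. *Every call satisfies $\max_k\|\hat h_k-h_k\|\le\eta$ and $\|\hat g-\nabla f_{x^t}(w^t)\|\le\eta$.*
2. *The backward part of every call (steps 3–6) has span $\tilde O(K/m)$.*
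3. *The forward part (steps 1–2) has span $\tilde O(K)$ for $t=1$, and $\tilde O\big(K/m+\min\{K,\,G^2K\delta_t^\infty\}\big)$ for $t\ge2$.*
4. *After preprocessing, the total work is $\tilde O\big(\mathcal W\big(T,\ G^2m\sum_t\delta_t\big)\big)$.*

Accuracy does not depend on slow change. A large change only makes the computation more expensive. Taking $m=K$ removes the locking.

**Corollary 1.** *In Theorem 1, use $m=K$ and fast arithmetic. Suppose that for all $t\ge2$,*

$$\delta_t^\infty\le\frac1{G^2K}\qquad\text{and}\qquad\delta_t\le\frac{d^{1/8}}{G^2K}. \tag{7}$$

*Then every call after the first has span $\tilde O(1)$. The total work after preprocessing is*

$$\tilde O\big(Kd^{2+\xi}\,(T+G^3KR\,d^{-1/8})\big).$$

*Condition (7) holds if the example is fixed, Assumption 2 holds on the segments between consecutive weights, and $\|w^t-w^{t-1}\|\le1/(3G^4RK^{3/2})$. Full-batch gradient descent satisfies this last inequality for every stepsize $\gamma\le1/(6G^5R^2K^2)$.*

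For $G\ge2$, our class contains networks whose Hessian has norm at least $R^2K^2/3$ (Appendix C). Hence, for fixed $G$, the corollary permits a constant multiple of the stepsize $1/L$ for any smoothness constant $L$ that is valid throughout the class. The steps need not shrink as training proceeds.

**Minibatches and fresh examples.** With minibatches from a finite training set, $\delta_t$ is the change between two visits to the same example. With fresh examples, we can run a single copy of the algorithm. If $\|w^t-w^{t-1}\|\le1$, then $\delta_t\le3GR$. So when $G^3KR\le d^{1/8}$, Theorem 1 with $m=K$ gives backward span $\tilde O(1)$ and amortized work $\tilde O(Kd^{2+\xi})$. In this case the forward pass may remain sequential, as in DDG.

**The exponent $1/8$.** The proof allows any constant below $\min\{\alpha/2,\ 5/2-\omega\}$. The recently announced bounds $\alpha>0.465$ and $\omega<2.258$ (OpenAI, 2026) would give $0.23$. We do not rely on them.

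### 4.2. Gradient Descent

For gradient descent, the decrease of the loss bounds the total movement. We may therefore use the actual smoothness constant of $f$, even when it is much smaller than the worst case.

**Theorem 2.** *Let Assumption 1 hold. On a set containing the segments between consecutive iterates of Algorithm 3, let Assumption 2 hold for all $n$ examples and let $\nabla f$ be $L$-Lipschitz. Suppose that $f(w^1)-\inf f\le\Delta$ and $0<\varepsilon\le\min\{1,\Delta\}$. Put*

$$T=1+\Big\lceil\frac{11L\Delta}{\varepsilon^2}\Big\rceil,\qquad S=\frac{G^4RK^{3/2}\Delta}{\varepsilon}.$$

*With probability at least $1-p$, Algorithm 3 returns a point with $\|\nabla f(w)\|\le\varepsilon$ within $T$ iterations. Its total span is $\tilde O(TK/m+S)$. Its total work, after one shared preprocessing, is $\tilde O\big(n\,\mathcal W(T,\,mS/K)\big)$.*

For $m=K$, the span is $\tilde O(L\Delta/\varepsilon^2+S)$. The explicit polynomial dependence on depth has moved into a term of order $1/\varepsilon$.

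**Corollary 2.** *In Theorem 2, suppose also that $\varepsilon\le L/(G^4RK^{3/2})$.*

1. *In fast arithmetic with $m=K$, the span is $\tilde O(L\Delta/\varepsilon^2)$ and the work is $\tilde O(nKd^{2+\xi}L\Delta/\varepsilon^2)$.*
2. *In classical arithmetic, let $m\le K$ be a power of two with*
$$m\le\frac1{G^4R\sqrt K}\max\Big\{\sqrt{\frac L\Delta},\ \frac{L}{\varepsilon\sqrt d}\Big\}.$$
*Then the span is $\tilde O\big((K/m)L\Delta/\varepsilon^2\big)$ and the work is $\tilde O(nKd^2L\Delta/\varepsilon^2)$.*

The standard bounds for gradient descent with backpropagation are span $\tilde O(KL\Delta/\varepsilon^2)$ and work $O(nKd^2L\Delta/\varepsilon^2)$. Part 1 saves the whole factor $K$. If $G$ and $\Delta$ are constants and $L$ has the worst-case order $R^2K^2$, part 2 saves a factor of order $\sqrt K$ at every width. Part 2 saves the whole factor $K$ once $\varepsilon\le L/(G^4RK^{3/2}\sqrt d)$.

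Our baseline is the usual $O(Kd^2)$ operations per example. For batches of size polynomial in $d$, backpropagation itself can be made cheaper by fast matrix multiplication. We do not claim to match that cost.

## 5. Conclusion

For smooth dense networks that do not explode and that change slowly, both passes of backpropagation can be run in polylogarithmic parallel time. The amortized work is almost linear, and the gradient is not delayed. Under the conditions of Corollary 2, gradient descent keeps its serial convergence guarantee while its parallel time drops by a factor $K$, up to logarithms.

These results are asymptotic, and we report no experiments. The strongest bounds use matrix multiplication algorithms that are not practical. Both versions store $\tilde O(Kd^2)$ numbers per example, and we have not analyzed rounding errors or communication. ReLU activations are not covered. Convolutional layers are covered only at the cost of dense layers. Unlocking both passes on arbitrary fresh examples at nearly linear work remains outside our results.

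# Supplementary Materials

## A. Proof of Lemma 1

For $1\le r\le d$, define

$$\mu(r)=\begin{cases}d^{2+\xi}\big(1+\sqrt r\,d^{-1/8}\big)&\text{in fast arithmetic},\\ d^2r&\text{in classical arithmetic}.\end{cases} \tag{8}$$

A matrix product with dimensions $d,d,r$, in any order, takes $O(\mu(r))$ work and $O(\log d)$ span. This is clear in classical arithmetic.

In fast arithmetic, put $b=\lceil(r^4/d)^{1/3}\rceil\le d$, and view both factors as $b\times b$ block matrices. Since $r/b\le(d/b)^{1/4}$, a block multiplication or addition costs $O((d/b)^{2+\xi})$. The square algorithm uses $O(b^{19/8})$ block operations. The total is $O(d^{2+\xi}b^{3/8})=O(\mu(r))$. Smaller products are handled by padding.

The next lemma uses length-squared sampling (Frieze et al., 2004) with a ridge term, as in Cohen et al. (2017). We include the proof because we need a bound on the span.

**Lemma 2 (Compression).** *Let $E\in\mathbb R^{d\times d}$ be nonzero, let $\tau>0$ and $0<p_0<1$, and put*

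$$r=\min\big\{d,\ \lceil8\tau^{-2}\|E\|_F^2\ln(d/p_0)\rceil\big\}.$$

*With $\tilde O(\mu(r))$ work and $\tilde O(1)$ span, one can compute a $d\times r$ matrix and an $r\times d$ matrix whose product $C$ satisfies $\|E-C\|\le2\tau$ with probability at least $1-p_0$.*

For $E=0$, the routine returns zero factors with $r=1$.

*Proof.* If $r=d$, return $E$ and $I$. Otherwise, sample $r$ columns of $E$ independently, with probabilities proportional to their squared norms. Rescale each to length $\|E\|_F/\sqrt r$, and call the resulting matrix $Y=[y_1,\dots,y_r]$. Then $\mathbb E\,YY^\top=EE^\top$ and $\|Y\|_F=\|E\|_F$.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) in the following form. Suppose that independent positive semidefinite $d\times d$ matrices have norm at most $a$ and expected sum $I$. Then their sum is at least $I/2$ with probability at least $1-de^{-1/(8a)}$.

Let $\Sigma=EE^\top+\tau^2I$. Each matrix $\Sigma^{-1/2}y_iy_i^\top\Sigma^{-1/2}$ has norm at most

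$$\frac{\|E\|_F^2}{r\tau^2}\le\frac1{8\ln(d/p_0)}.$$

Add the deterministic matrix $\tau^2\Sigma^{-1}$, split into equal pieces that satisfy the same bound. The expected sum is then $I$. Hence, with probability at least $1-p_0$,

$$H:=YY^\top+\tau^2I\ \succeq\ \Sigma/2\ \succeq\ EE^\top/2.$$

Let $A=Y^\top Y+\tau^2I$. We have $I-YA^{-1}Y^\top=\tau^2H^{-1}$, so

$$\|E-YA^{-1}Y^\top E\|^2=\tau^4\|H^{-1}EE^\top H^{-1}\|\le2\tau^4\|H^{-1}\|\le2\tau^2.$$

It remains to approximate $A^{-1}$ in parallel. Put $c=\tau^2+\|E\|_F^2$ and $Q=I-A/c$. Since $r<d$, we have $\|E\|_F^2\le d\tau^2$. Therefore $0\preceq Q\preceq(1-\frac1{d+1})I$. Compute

$$Z=\frac1c\prod_{i=0}^{j-1}\big(I+Q^{2^i}\big)=A^{-1}\big(I-Q^{2^j}\big),$$

where $j=O(\log d)$ is chosen so that $2^j\ge(d+1)\ln(2\sqrt d)$. The matrices $A$ and $Q$ commute, and $\|YA^{-1/2}\|\le1$. Thus

$$\|Y(A^{-1}-Z)Y^\top E\|\le\|Q\|^{2^j}\|E\|\le\tau/2.$$

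Return $Y$ and $ZY^\top E$. The error is at most $(\sqrt2+\frac12)\tau\le2\tau$.

Sampling uses column norms, prefix sums and binary searches. The rest consists of $O(\log d)$ products, each with one dimension equal to $r$ and the other two at most $d$. ∎

**Lemma 3 (Updating the tree).** *Suppose that every $B_k$ changes by a given product of a $d\times r$ matrix and an $r\times d$ matrix. Then the tree can be updated exactly with $\tilde O(K\mu(r))$ work and $\tilde O(1)$ span.*

*Proof.* We proceed upward, keeping the change of a node of height $j$ in factored form with $2^jr$ columns. Let a node store $P=P_2P_1$, and let its children change to $P_i^+=P_i+X_iY_i^\top$. Then

$$P^+-P=X_2\big((P_1^+)^\top Y_2\big)^\top+(P_2X_1)Y_1^\top.$$

Split the factors into blocks of $r$ columns. Computing the new factors and adding their product to $P$ takes $O(2^j)$ products with dimensions $d,d,r$, and $O(2^jd^2)$ additions. This has span $\tilde O(1)$. There are $K/2^j$ nodes of height $j$, so each of the $1+\log_2m$ levels costs $O(K\mu(r))$. ∎

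*Proof of Lemma 1.* Use $p_0=p/(KT)$ in Lemma 2. Each compression uses fresh randomness after its input is fixed. By a union bound, all compressions succeed with probability at least $1-p$, even for adaptive inputs.

*Accuracy.* Define $B_k^0=M_k^0$ and $B_k^t=B_k^{t'}+C_k^t$. The map $t\mapsto t'$ clears the lowest nonzero binary digit. Starting from $t-1$, repeated application gives $t-1,t-2,t-4,\dots,t-2^{\nu(t)}=t'$. Hence

$$B_k^t-B_k^{t-1}=C_k^t-\sum_{j<\nu(t)}C_k^{t-2^j}.$$

So $B_k^t$ is exactly the matrix held by Algorithm 1 after call $t$. Moreover,

$$\|B_k^t-M_k^t\|\le\|B_k^{t'}-M_k^{t'}\|+\theta/q.$$

Since $t$ has at most $q$ nonzero binary digits, $\|B_k^t-M_k^t\|\le\theta$.

*Span and storage.* A call performs one parallel round of compressions and at most $q$ tree updates. After call $t$, we need the matrices $M_k^u$ and the factors of $C_k^u$ only for $u$ in the chain $t,t',t'',\dots$. This chain has at most $q+1$ elements.

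*Work.* Put $a_t=\theta^{-1}\max_k\|M_k^t-M_k^{t'}\|_F$. For a fixed value of $\nu(t)$, the intervals $(t',t]$ are disjoint. The triangle inequality therefore gives

$$\sum_ta_t\le qU. \tag{9}$$

Pad the factors in call $t$ to their largest size $r_t$. By Lemma 2,

$$r_t\le\min\{d,\ 1+c_0a_t^2\},\qquad c_0=32q^2\ln(dKT/p).$$

The correction $C^t$ is added once. It is subtracted at most once, namely in call $t+2^{\nu(t)}$. By Lemmas 2 and 3, the total work is $\tilde O(K\sum_t\mu(r_t))$. From (9),

$$\sum_t\sqrt{r_t}\le T+\sqrt{c_0}\,qU,\qquad \sum_tr_t\le T+\min\big\{c_0q^2U^2,\ \sqrt{c_0d}\,qU\big\}.$$

The last bound uses $\min\{d,c_0a^2\}\le\sqrt{c_0d}\,a$. Substituting into (8) gives both cases of (6). ∎

## B. Proof of Theorem 1

We first prove three lemmas. The *residuals* of a sequence $(u_k)$ for maps $(\Phi_k)$ are the vectors $u_k-\Phi_k(u_{k-1})$. Empty matrix products equal $I$.

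**Lemma 4 (Perturbed products).** *Suppose that all consecutive products of the $J_k$ have norm at most $G$, and that $\|B_k-J_k\|\le1/(2Gm)$. Then every product of at most $m$ consecutive matrices $B_k$ has norm at most $2G$.*

*Proof.* Let $g$ be the largest such norm, including the empty product. The identity

$$B_k\cdots B_j=J_k\cdots J_j+\sum_{i=j}^kB_k\cdots B_{i+1}(B_i-J_i)J_{i-1}\cdots J_j$$

gives $g\le G+g/2$. ∎

**Lemma 5 (One window).** *Number the layers of a window $1,\dots,s$, and let $u_0$ be its incoming value. Suppose that all consecutive products of $B_1,\dots,B_s$ have norm at most $2G$. Suppose also that each map $\Gamma_k(u)=\Phi_k(u)-B_ku$ is $1/(4Gs)$-Lipschitz. After $N$ sweeps, all residuals have norm at most $2^{-N}A$, where*

$$A=\max\big\{\|\Phi_1(u_0)\|,\ \max_{k\ge2}\|\Phi_k(0)\|\big\}.$$

*Proof.* Let $D_i=\max_k\|u_k^i-u_k^{i-1}\|$. The first sweep gives $u_1^1=\Phi_1(u_0)$, and $u_k^1=B_ku_{k-1}^1+\Phi_k(0)$ for $k\ge2$. Thus $D_1\le2GsA$.

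Subtracting consecutive instances of (4) and unrolling, we get

$$u_k^{i+1}-u_k^i=\sum_{j\le k}B_k\cdots B_{j+1}\big(\Gamma_j(u_{j-1}^i)-\Gamma_j(u_{j-1}^{i-1})\big).$$

Hence $D_{i+1}\le D_i/2$. The $k$-th residual after sweep $N$ equals $\Gamma_k(u_{k-1}^{N-1})-\Gamma_k(u_{k-1}^N)$. Its norm is at most $D_N/(4Gs)\le2^{-N}A$. ∎

**Lemma 6 (Small residuals give small errors).** *Let a network satisfy Assumptions 1 and 2 at input $h_0$. Let $u_0=h_0$, and suppose that the residuals of $u_1,\dots,u_j$ have norm at most $e\le1/(2G^4K^2)$. Then $\|u_k-h_k\|\le2GKe$ for all $k\le j$.*

*Proof.* The Jacobian of each layer is $G^2$-Lipschitz as a function of its input. So

$$u_k-h_k=J_k(u_{k-1}-h_{k-1})+v_k,\qquad \|v_k\|\le e+\tfrac12G^2\|u_{k-1}-h_{k-1}\|^2.$$

If the claim holds before index $k$, then $\|v_i\|\le e+2G^4K^2e^2\le2e$ for all $i\le k$. Unrolling the recurrence and using the bound on Jacobian products gives $\|u_k-h_k\|\le2GKe$. ∎

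*Proof of Theorem 1.* We work on the event of Lemma 1.

**Accuracy of the forward pass.** An accepted result has residuals at most $e_1$ for the true network. By (3), Lemma 6 applies. A sequential pass is exact. Hence, in every call,

$$\|\hat h_k-h_k\|\le\zeta,\qquad\|\hat z_k^t-z_k^t\|\le G\zeta,\qquad\|M_k^t-J_k^t\|_F\le G^2\zeta. \tag{10}$$

The last inequality uses

$$\|\operatorname{diag}(v)W\|_F\le\|v\|\,\|W\|, \tag{11}$$

which has no factor depending on the width.

After step 4, we have $\|B_k-J_k^t\|\le\theta+G^2\zeta\le2\theta$. By Lemma 4, products of at most $m$ consecutive $B_k$ have norm at most $2G$. This bound is available in the backward pass of call $t$ and in the forward pass of call $t+1$.

**Span of the forward pass.** Let $t\ge2$. We claim that the attempt with window length $s$ is accepted whenever

$$\delta_t^\infty\le\rho_s/2=\frac1{32G^2s}. \tag{12}$$

By (10), $\|z_k^t-\hat z_k^{t-1}\|_\infty\le\delta_t^\infty+G\zeta\le\rho_s$. The exact preactivations therefore lie in the clipping boxes. So the clipped network has the same exact trajectory as the true network, and the same Jacobians along it. The derivative of the clipped activation is $\phi_k'(\pi_kz)$, which is bounded by 1 and is 1-Lipschitz in each coordinate. Thus the clipped network also satisfies Assumptions 1 and 2.

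At every input, the Jacobian of $F_k^{(s)}$ differs from $M_k^{t-1}$ by at most $G\rho_s+\|W_k^t-W_k^{t-1}\|$ in operator norm. It therefore differs from $B_k$ by at most

$$G\rho_s+\rho_s/2+\theta\le\frac1{4Gs}.$$

So Lemma 5 applies in every window.

We now use induction over the windows. Suppose that all earlier residuals for the clipped network are at most $e_2$. By Lemma 6, the incoming value of the current window is within $2GKe_2\le1$ of the exact one. Each clipped layer is $G$-Lipschitz and maps $h_{k-1}$ to $h_k$. Hence $A\le2GR$ in Lemma 5, and the choice of $N$ makes the new residuals at most $e_2$.

By Lemma 6, all final errors are at most $2GKe_2$. The residuals for the true network are then at most $(1+G)\,2GKe_2\le e_1$. This proves the claim.

An attempt with window length $s$ has span $\tilde O(K/s)$ and work $\tilde O(Kd^2)$. The span bounds of successive attempts form a geometric series. If some tested length satisfies (12), the largest such length is at least $\min\{m,\,1/(64G^2\delta_t^\infty)\}$. If none does, then $m=1$ or $64G^2\delta_t^\infty>1$, and a sequential pass is within the stated bound. This proves part 3.

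**The backward pass.** Write $\epsilon_k=\hat\lambda_k-\lambda_k$. We have $\|\epsilon_K\|\le\zeta$ and $\|\lambda_k\|\le G$. Suppose that the backward residuals $v_k$ computed so far have norm at most $e_2\le\zeta$. They satisfy

$$\epsilon_{k-1}=(J_k^t)^\top\epsilon_k+(M_k^t-J_k^t)^\top\hat\lambda_k+v_k.$$

As long as the earlier errors are at most 1, we have $\|\hat\lambda_k\|\le2G$. Unrolling and using downward induction gives

$$\|\epsilon_k\|\le G\zeta+GK(2G^3\zeta+\zeta)\le4G^4K\zeta\le1. \tag{13}$$

Hence the incoming value of the next window has norm at most $2G$. Since $\|M_k^t\|\le G$, we have $A\le2G^2$ in Lemma 5. Its Lipschitz condition holds because $\|M_k^t-B_k\|\le\theta\le1/(4Gm)$. So the next window also has residuals at most $e_2$, and (13) holds for all $k$.

By (10) and (13), the Frobenius error in each block of the gradient is at most

$$(G^2\zeta+4G^4K\zeta)(R+1)+G\zeta\le11G^4KR\zeta.$$

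The total error is at most $11G^4K^{3/2}R\zeta\le\eta$. This proves part 1.

The backward pass has $K/m$ windows, each with span $\tilde O(1)$. Together with Lemma 1, this proves part 2.

**Work.** Apart from Algorithm 1, a call uses $\tilde O(Kd^2)$ work. Put $J_k^0=M_k^0$. By (11),

$$\|J_k^t-J_k^{t-1}\|_F\le G\|z_k^t-z_k^{t-1}\|+\|W_k^t-W_k^{t-1}\|_F\le G\delta_t.$$

With (10), the quantity $U$ in Lemma 1 satisfies

$$U\le\theta^{-1}\Big(G\sum_t\delta_t+2G^2\zeta T\Big)\le16G^2m\sum_t\delta_t+1.$$

Part 4 follows from Lemma 1. ∎

## C. Proof of Corollary 1

Under (7), parts 2 and 3 of Theorem 1 give span $\tilde O(1)$ for $t\ge2$. Also $G^2K\sum_t\delta_t\le G^3KR+d^{1/8}T$, which gives the work bound.

Now fix the example, and suppose that Assumption 2 holds on the segment from $w^{t-1}$ to $w^t$. Write $V_j=W_j^t-W_j^{t-1}$. The derivative of $h_k$ along this segment is

$$\sum_{j\le k}J_k\cdots J_{j+1}\operatorname{diag}(\phi_j'(z_j))\,V_j\,h_{j-1}.$$

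Its norm is at most $GR\sum_j\|V_j\|_F\le GR\sqrt K\,\|w^t-w^{t-1}\|$. Moreover, $\|z_k^t-z_k^{t-1}\|\le R\|V_k\|_F+G\|h_{k-1}^t-h_{k-1}^{t-1}\|$. Therefore

$$\delta_t^\infty\le\delta_t\le3G^2R\sqrt K\,\|w^t-w^{t-1}\|. \tag{14}$$

So the stated bound on the step length implies (7).

By (2), every exact gradient has norm at most $GR\sqrt K$. Every computed gradient, and every average of them, therefore has norm at most $2GR\sqrt K$. This gives the condition on $\gamma$. ∎

**A network with a large Hessian.** Use one active coordinate, with $x=R$, $W_k=2$ and $\psi(h)=h$. Choose an activation that satisfies Assumption 1 and has $\phi(2R)=R$, $\phi'(2R)=1/2$ and $\phi''=1$ near $2R$. Then $h_k=R$ and $J_k=1$, so Assumption 2 holds at this point with $G=2$.

Replace every weight by $2+\sigma$ and differentiate at $\sigma=0$. We get $h_k'=kR/2$ and $z_k'=kR$. Hence

$$h_k''=k^2R^2+h_{k-1}'+h_{k-1}'',$$

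and so $h_K''\ge R^2K^3/3$. The direction of differentiation has squared norm $K$. The Hessian therefore has norm at least $R^2K^2/3$.

## D. Proofs of Theorem 2 and Corollary 2

*Proof of Theorem 2.* Apply Theorem 1 to each example with failure probability $p/n$. With probability at least $1-p$, all averaged gradients satisfy $\|\hat g^t-\nabla f(w^t)\|\le\varepsilon/4$. A returned point therefore has gradient norm at most $\varepsilon$.

If iteration $t$ does not stop, then $\varepsilon/4\le\|\hat g^t\|/3$. Smoothness gives

$$f(w^{t+1})\le f(w^t)-\frac1L\langle\nabla f(w^t),\hat g^t\rangle+\frac1{2L}\|\hat g^t\|^2\le f(w^t)-\frac1{6L}\|\hat g^t\|^2.$$

Summing over these iterations gives $\sum_t\|\hat g^t\|^2\le6L\Delta$. Each term exceeds $9\varepsilon^2/16$. So there are fewer than $11L\Delta/\varepsilon^2$ such iterations, and the algorithm stops within $T$ calls. The length of its path is

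$$\sum_t\|w^{t+1}-w^t\|=\frac1L\sum_t\|\hat g^t\|\le\frac{4}{3\varepsilon L}\sum_t\|\hat g^t\|^2\le\frac{8\Delta}{\varepsilon}.$$

The bound (14) is the same for all examples. Let $\bar\delta_t$ be the largest value of $\delta_t$ over the examples. Since $\varepsilon\le\Delta$,

$$G^2K\sum_t\bar\delta_t\le G^3KR+24\,G^4RK^{3/2}\Delta/\varepsilon\le25S.$$

The examples are processed in parallel. By parts 2 and 3 of Theorem 1, the total span is $\tilde O(K+TK/m+S)$, and $K\le S$. By part 4, each example costs $\tilde O(\mathcal W(T,mS/K))$ work. Copying the initial tree, averaging the gradients and updating the weights fit within these bounds. ∎

*Proof of Corollary 2.* The condition on $\varepsilon$ gives $1\le S\le L\Delta/\varepsilon^2$. In particular, $T=O(L\Delta/\varepsilon^2)$. Both span bounds and the work bound of part 1 now follow from Theorem 2.

For part 2, put $U=mS/K=mG^4R\sqrt K\,\Delta/\varepsilon$. If $m$ is bounded by the first term of the maximum, then $U^2\le L\Delta/\varepsilon^2$. If it is bounded by the second, then $\sqrt d\,U\le L\Delta/\varepsilon^2$. In either case, $\mathcal W(T,U)=O(Kd^2T)$ in classical arithmetic. ∎
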